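# Multi-rate multi-step inertial algorithms for monotone variational inclusion problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the inclusion $0\in A(x)+f_1(x)+\dots+f_m(x)$ in a Hilbert space. The operator $A$ is maximal monotone. Each $f_i$ is monotone, $L_i$-Lipschitz and sectorial with angle $\theta_i\in[0,\pi/2]$, where $L_i$ and $\theta_i$ are known. Convex gradients have angle $0$, and the angle $\pi/2$ is no restriction. We give each $f_i$ its own clock and its own multi-step inertial parameters, all fixed in advance. For arbitrary budgets $N_i\ge34$, our algorithm evaluates $f_i$ at most $N_i$ times and returns a point with residual at most
$$CR\sum_{i=1}^m L_iN_i^{-(2-2\theta_i/\pi)},$$
where $R$ is the initial distance to the solution set. The constant $C$ depends only on the largest angle below $\pi/2$, and not on $m$. Suppose that the operators are evaluated in parallel, an evaluation of $f_i$ takes time $1/N_i$, and resolvents are free. Then, in infinite dimension, no deterministic algorithm improves this bound in unit time by more than a constant factor. For serial evaluation counts, the bound is optimal up to a further factor $m$. For strongly monotone $A$, we also determine the best linear rate in the parallel model up to a constant factor.

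*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15, 90C60.

*Key words and phrases.* monotone variational inclusion, multi-step inertia, sliding, sectorial operator, oracle complexity.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space. We consider the problem

$$\text{find } x^*\in H \text{ such that } 0\in A(x^*)+f(x^*),\qquad f=f_1+\dots+f_m, \tag{1.1}$$

where $A:H\to2^H$ is maximal monotone and each $f_i:H\to H$ is monotone and $L_i$-Lipschitz. An algorithm may use the resolvents $J^A_\lambda=(I+\lambda A)^{-1}$ and may evaluate each $f_i$ separately.

Moudafi and Oliny [16] asked which inertial parameters best accelerate a splitting method. For convex minimization, FISTA [5] gives an answer. For $m=1$, Zhang, Dong and Chen [23] applied a proximal contraction step at the multi-step inertial point

$$\omega_k=x_k+\sum_{j=0}^{s-1}\alpha_{j,k}(x_{k-j}-x_{k-j-1}). \tag{1.2}$$

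They studied weak convergence under a summability condition on the iterates. They left open the convergence rate and the choice of multi-step parameters that do not depend on the iterates.

The first test operator in [23] is itself a sum, with two symmetric parts and a skew-symmetric part. Such parts call for different inertia. With $N$ evaluations and $A=0$, the residual can be reduced to order $N^{-2}$ for a convex gradient [11], but only to order $N^{-1}$ for a general monotone operator [17, 21]. The parts may also differ greatly in size and cost. Liang [14] already allowed different inertial points in the forward and backward steps. This suggests a fuller form of the question of Moudafi and Oliny:

*If every summand has its own multi-step inertia and its own number of evaluations, what accuracy can be reached, and with which parameters?*

We measure the distance of $f_i$ from being a gradient by an angle $\theta_i\in[0,\pi/2]$ (Definition 2.1), and put

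$$p_i=2-\frac{2\theta_i}{\pi}\in[1,2].$$

Our answer is that the summands do not obstruct each other. Each contributes the error it would cause alone, and these errors add. With $N_i$ evaluations of $f_i$, we reach a residual of order

$$R\sum_{i=1}^m\frac{L_i}{N_i^{p_i}}, \tag{1.3}$$

where $R$ is the distance from the starting point to the solution set.

The closest earlier work is on sliding methods. Lan and Ouyang separated the evaluation counts for two gradients [9], and for a gradient and a monotone operator [10]. Kovalev and Borodich [8] treated any number of gradients and monotone operators by nested loops, with a constant that grows exponentially in the number of summands. Lee, Ryu and Yun [12] recently extended Nesterov's method to the sum of a gradient and a monotone operator. These results correspond to the two angles $0$ and $\pi/2$. Asynchronous splitting methods such as [7] allow separate clocks, but are not accelerated.

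For a single linear operator, rates between the two extremes come from conformal mapping [18]. Azizian et al. [3] used that theory to obtain local rates for nonlinear games. Our estimates are global. To our knowledge, (1.3) with a constant independent of $m$ is new even if all the $f_i$ are gradients, or all are general monotone operators.

Our contributions are as follows. The constants in the upper bounds depend only on the largest $\theta_i$ below $\pi/2$.

- We introduce a single-loop inertial algorithm that evaluates $f_i$ once every $\tau_i$ time units. If $A$ is $\mu$-strongly monotone, the error decays like $e^{-\delta t}$, where $\delta$ is a constant multiple of the positive root $\delta_*$ of
$$\sum_{i=1}^mL_i\sinh^{p_i}(\delta_*\tau_i)=\mu \tag{1.4}$$
(Theorem 3.1).
- Without strong monotonicity, a recursive use of this algorithm attains (1.3) for all $N_i\ge34$, with no logarithmic loss (Theorem 3.2 and Corollary 3.1).
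- Both results are optimal up to constants, uniformly in $m$, among deterministic parallel algorithms in infinite dimension, when an evaluation of $f_i$ takes time $\tau_i$ and everything else is free (Theorem 3.3). For serial counts, (1.3) is optimal up to a further factor $m$ (Corollary 3.2).

Our algorithm uses inertial points of the form (1.2), with the whole history as memory. It is a different algorithm from that of [23], for which we claim no rate.

The proofs use several known ideas. Multipliers and their factorization come from stability theory [22], and [13] applies multipliers to optimization methods. We obtain our multiplier by extension to a half-plane, in the spirit of [6]. The use of increasing regularization to make residuals small follows [1, 11]. The lower bound uses a resisting oracle [17] in a timing model like those of [19, 20].

Section 2 contains definitions and elementary estimates. Section 3 presents the algorithms, their analysis and the lower bounds. Section 4 treats variational inequalities.

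## 2. PRELIMINARIES

We use the following standard facts [4]. The maps $J_\lambda^A$ and $I-J^A_\lambda$ are nonexpansive. The sum of a maximal monotone operator and a monotone Lipschitz map on $H$ is maximal monotone. A maximal, $\mu$-strongly monotone operator $B$ has a unique zero $u$, and

$$\mu\|x-u\|\le\|v\|\qquad\text{whenever } v\in B(x). \tag{2.1}$$

**Definition 2.1.** Let $f:H\to H$ be monotone and Lipschitz, and let $\theta\in[0,\pi/2]$. We call $f$ *$\theta$-sectorial* if, for all $x,e_1,e_2\in H$, the functions
$$\varphi_k(s_1,s_2)=\langle f(x+s_1e_1+s_2e_2),e_k\rangle,\qquad k=1,2,$$
satisfy

$$|\partial_1\varphi_2-\partial_2\varphi_1|\cos\theta\le(\partial_1\varphi_1+\partial_2\varphi_2)\sin\theta\qquad\text{a.e. on }\mathbb R^2. \tag{2.2}$$

For continuously differentiable $f$, this says that the complex numerical range of every Jacobian lies in the sector $|\arg\zeta|\le\theta$. Every monotone Lipschitz map is $\pi/2$-sectorial, and every Lipschitz gradient of a convex function is $0$-sectorial. Section 4 gives intermediate examples.

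**Lemma 2.1.** *Let $f$ be $L$-Lipschitz and $\theta$-sectorial.*

(i) *On every finite-dimensional subspace $H_0$, the map $P_{H_0}f|_{H_0}$ is a uniform limit of smooth, $L$-Lipschitz, $\theta$-sectorial maps.*

(ii) *If $\theta<\pi/2$, then*
$$\|f(x)-f(y)\|^2\le L\sec^2\theta\,\langle f(x)-f(y),x-y\rangle\qquad(x,y\in H).$$

*Proof.* (i) Mollify on $H_0$. Monotonicity, the Lipschitz bound and the distributional form of (2.2) are preserved by translation and averaging.

(ii) Apply (i) with $H_0=\operatorname{span}\{x,y,f(x)-f(y)\}$ to reduce to a smooth map in finite dimension. Then $f(x)-f(y)=W(x-y)$, where $W$ is an average of Jacobians. Its symmetric part $W_s$ satisfies $0\le W_s\le LI$. By (2.2),
$$W=W_s^{1/2}(I+W_a)W_s^{1/2}$$
for a skew-symmetric $W_a$ with $\|W_a\|\le\tan\theta$. Since $\|I+W_a\|\le\sec\theta$, we get $\|We\|^2\le L\sec^2\theta\,\langle We,e\rangle$ for all $e$. □

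For $\epsilon>0$, let $\ell_\epsilon$ be the Hilbert space of sequences $(X_n)_{n\in\mathbb Z}$ in $H$ with inner product
$$\langle X,Y\rangle_\epsilon=\sum_ne^{2\epsilon n}\langle X_n,Y_n\rangle .$$
We write
$$z=e^{\epsilon-\mathrm i\xi},\qquad \widehat X(\xi)=\sum_nX_nz^n,\qquad(\Delta X)_n=X_n-X_{n-1}.$$
A bounded $2\pi$-periodic symbol $M$ with $M(-\xi)=\overline{M(\xi)}$ acts on $\ell_\epsilon$ by multiplying $\widehat X$. By Parseval's identity,

$$\langle G,MY\rangle_\epsilon=\frac1{2\pi}\int_{-\pi}^{\pi}M(\xi)\langle\widehat Y(\xi),\widehat G(\xi)\rangle\,d\xi,$$

where the complex inner product is linear in its first argument. The delay $(X_n)\mapsto(X_{n-1})$ has symbol $z$ and multiplies norms by $e^\epsilon$.

For $0<\epsilon\le1$ and $0\le\theta<\pi/2$, define

$$h(\xi)=\sqrt{\epsilon^2+\xi^2\sin^2\theta}+\mathrm i\,\xi\cos\theta,\qquad D(\xi)=|1-z|,$$

$$S(\xi)=1+\sum_{l\in\mathbb Z}\frac1{\overline{h(\xi+2\pi l)}\,\big(1+h(\xi+2\pi l)\big)},\qquad M=D^2S. \tag{2.3}$$

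Note that $|h|^2=\epsilon^2+\xi^2$.

**Lemma 2.2.** *The function $S$ is periodic and $C^1$, with $S(-\xi)=\overline{S(\xi)}$. On $[-\pi,\pi]$,*

$$\operatorname{Re}S\ge1,\qquad|S-1/\bar h|\le3,\qquad \frac{2|\xi|}{\pi}\le D\le1+e,\qquad D^2\le|M|\le14D.$$

*Proof.* The number $\bar h(1+h)=\bar h+|h|^2$ has positive real part and modulus at least $|h|^2$. The series in (2.3) and its termwise derivative converge uniformly on $[-\pi,\pi]$. This gives the regularity, the symmetry and the first bound.

The term $l=0$ differs from $1/\bar h$ by a number of modulus $1/|1+h|\le1$. The other terms contribute at most $\sum_{l\ne0}|\xi+2\pi l|^{-2}\le1/4$. This proves the second bound.

The third follows from $|z|\le e$ and $D^2=2e^\epsilon(\cosh\epsilon-\cos\xi)$. Finally, $D\le e|h|$, so $D|S|\le e+3(1+e)<14$. □

## 3. ALGORITHMS AND CONVERGENCE ANALYSIS

### 3.1. The multi-rate multi-step inertial algorithm

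We work under the following conditions.

**Condition (i)** $A$ is maximal monotone, and the solution set $\Gamma$ of (1.1) is nonempty.

**Condition (ii)** Each $f_i$ is monotone and $L_i$-Lipschitz on $H$, with $L_i>0$.

**Condition (iii)** Each $f_i$ is $\theta_i$-sectorial.

Put
$$\Lambda=\max\big(\{1\}\cup\{\sec^2\theta_i:\theta_i<\pi/2\}\big).$$

To each triple $(L,\theta,\epsilon)$ we attach inertial parameters $(\alpha_j)_{j\ge0}$ and $(\beta_j)_{j\ge0}$, and a weight $c>0$.

**Rule A** ($\theta<\pi/2$ and $\epsilon\le1$). Expand the principal logarithm of (2.3) as
$$\log M(\xi)=\sum_{n\in\mathbb Z}\gamma_ne^{-\mathrm in\xi}.$$
By Lemma 2.2, the $\gamma_n$ are real and absolutely summable. With $q=e^{-\epsilon}$, set

$$M_+(w)=\exp\sum_{n\ge1}\gamma_nw^n,\qquad M_-(w)=\exp\sum_{n\ge0}\gamma_{-n}w^n,\qquad\kappa=M_+(q)M_-(q),$$

$$U(z)=\frac{M_+(q)}{M_+(qz)}=\sum_{j\ge0}U_jz^j,\qquad V(z)=\frac{M_-(qz)}{M_-(q)}=\sum_{j\ge0}V_jz^j .$$

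Both series converge absolutely for $|z|\le e^\epsilon$, and

$$U(1)=V(1)=1,\qquad MU=\kappa\overline V\quad\text{on }|z|=e^\epsilon. \tag{3.1}$$

Let $\chi=U_0+e^\epsilon|U_0+U_1|$, and take

$$\alpha_j=\sum_{l=0}^{j+2}U_l-1,\qquad\beta_j=\sum_{l=0}^{j}V_l-1,\qquad c=\frac{98L\sec^2\theta\;\chi^2}{\kappa}.$$

**Rule B** (all other cases). With $r=e^{2\epsilon}$, take
$$\beta_0=\frac{r+1}{r^2},\qquad c=6Lr,$$
and let all other inertial parameters be zero. This is a delayed form of the reflection used in [15].

Under either rule, put

$$\nu=\tfrac12c\,(e^{2\epsilon}-1). \tag{3.2}$$

**Algorithm 3.1.** Choose $x_0\in H$, periods $\tau_i>0$ and a rate $\delta>0$. Let $\alpha^i_j,\beta^i_j,c_i,\nu_i$ correspond to $(L_i,\theta_i,\delta\tau_i)$, and let $\lambda=1/\sum_ic_i$. Put $x(t)=x_0$ for $t<0$, $X_n^i=x_0$ for $n<0$, and $G^i_n=f_i(x_0)$ for $n\le0$. Visit the times $n\tau_i$, for $n\ge0$ and $1\le i\le m$, in increasing order.

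(S.1) For each $i$ such that the current time is $n\tau_i$, compute

$$X^i_{n-1}=\frac{\int_{(n-1)\tau_i}^{n\tau_i}e^{2\delta t}x(t)\,dt}{\int_{(n-1)\tau_i}^{n\tau_i}e^{2\delta t}\,dt}, \tag{3.3}$$

$$\omega^i_{n+1}=X^i_{n-1}+\sum_{j\ge0}\alpha^i_j\big(X^i_{n-1-j}-X^i_{n-2-j}\big), \tag{3.4}$$

$$d^i_n=G^i_n+\sum_{j\ge0}\beta^i_j\big(G^i_{n-j}-G^i_{n-1-j}\big), \tag{3.5}$$

and start the evaluation of $G^i_{n+1}=f_i(\omega^i_{n+1})$.

(S.2) Until the next visited time, set

$$x(t)=J^A_\lambda\Big(\lambda\sum_{i=1}^m\big(c_iX^i_{n_i-1}-d^i_{n_i}\big)\Big),\qquad n_i=\lfloor t/\tau_i\rfloor. \tag{3.6}$$

(S.3) Move to the next time and return to (S.1).

**Remark 3.1.** The path $x$ is piecewise constant and the initial history is constant, so (3.3)–(3.5) are finite sums. The value $G^i_{n+1}$ is first needed one period after it is requested. Hence each $f_i$ can run on a single processor that takes time $\tau_i$ per evaluation. On a serial machine, $t$ only fixes the order of the operations.

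### 3.2. Convergence analysis

We show that the $i$-th operator, with its inertia and its delay, uses up at most $\nu_i$ of the strong monotonicity of $A$, whatever the other operators do. The first step turns the pointwise condition (2.2) into an inequality for sequences.

**Lemma 3.1.** *Let $f$ be $\theta$-sectorial with $\theta<\pi/2$ and $f(0)=0$, and let $0<\epsilon\le1$. If $Y\in\ell_\epsilon$ and $G_n=f(Y_n)$, then*

$$\langle G,MY\rangle_\epsilon\ge\langle\Delta G,\Delta Y\rangle_\epsilon. \tag{3.7}$$

*Proof.* Both sides are continuous in $Y$ and in $\theta$, and a $0$-sectorial map is sectorial for every angle. We may therefore assume that $Y$ is finitely supported and $\theta>0$. Both sides are then finite linear combinations of the numbers $\langle f(Y_n),Y_l\rangle$. By Lemma 2.1(i), after subtracting the values of the approximating maps at $0$, we may also assume that $H$ is finite-dimensional and $f$ is smooth.

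For a function on $\mathbb R$, write $\hat y(\xi)=\int y(t)e^{(\epsilon-\mathrm i\xi)t}dt$, and let $hy$ denote the function with transform $h\hat y$. We first prove that

$$\int_{\mathbb R}e^{2\epsilon t}\langle f(y),hy\rangle\,dt\ge0\qquad\text{if }e^{\epsilon t}y\in H^1(\mathbb R). \tag{3.8}$$

By density, let $e^{\epsilon t}y$ be a Schwartz function. Put
$$k(\xi)=\frac{\epsilon\cos\theta+\sqrt{\epsilon^2+\xi^2\sin^2\theta}}{\sin\theta}\ge\epsilon,$$
so that

$$(k^2-\xi^2-\epsilon^2)\sin\theta=2\epsilon k\cos\theta. \tag{3.9}$$

Extend $y$ to the half-plane $s\ge0$ by
$$u(t,s)=\frac1{2\pi}\int_{\mathbb R}\hat y(\xi)\,e^{(\mathrm i\xi-\epsilon)t-k(\xi)s}\,d\xi ,$$
and define
$$g=f(u),\qquad F_1=u_t\sin\theta+u_s\cos\theta,\qquad F_2=u_s\sin\theta-u_t\cos\theta .$$
Condition (2.2) at the point $u(t,s)$, with $e_1=u_t$ and $e_2=u_s$, gives
$$\langle g_t,F_1\rangle+\langle g_s,F_2\rangle\ge0 .$$
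Equation (3.9) gives
$$\partial_t(e^{2\epsilon t}F_1)+\partial_s(e^{2\epsilon t}F_2)=0 .$$
The functions $e^{\epsilon t}g$, $e^{\epsilon t}F_1$ and $e^{\epsilon t}F_2$ belong to $H^1$ of the half-plane. Integration by parts therefore yields
$$0\le\iint_{s>0} e^{2\epsilon t}\big(\langle g_t,F_1\rangle+\langle g_s,F_2\rangle\big)\,dt\,ds=-\int_{\mathbb R}e^{2\epsilon t}\langle f(y(t)),F_2(t,0)\rangle\,dt .$$
The transform of $-F_2(\cdot,0)$ is $\big(k\sin\theta+(\mathrm i\xi-\epsilon)\cos\theta\big)\hat y=h\hat y$. This proves (3.8).

Now take $y(t)=Y_{\lfloor t\rfloor}$, and define $w$ by $\hat w=\hat y/(1+h)$. Then $e^{\epsilon t}w\in H^1(\mathbb R)$ and $y-w=hw$. By monotonicity and (3.8),

$$\int e^{2\epsilon t}\langle f(y),y-w\rangle\,dt\ge\int e^{2\epsilon t}\langle f(w),hw\rangle\,dt\ge0. \tag{3.10}$$

We have $\hat y=\widehat Y\,(z-1)/(\epsilon-\mathrm i\xi)$, and the same relation holds between $f(y)$ and $G$. So the left side of (3.10) equals
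$$\frac1{2\pi}\int_{\mathbb R}\frac{h}{1+h}\,\frac{D^2}{|h|^2}\,\langle\widehat Y,\widehat G\rangle\,d\xi=\frac1{2\pi}\int_{-\pi}^\pi D^2(S-1)\langle\widehat Y,\widehat G\rangle\,d\xi .$$
This is $\langle G,MY\rangle_\epsilon-\langle\Delta G,\Delta Y\rangle_\epsilon$. □

The next lemma concerns one operator and an arbitrary path, so we omit the index $i$.

**Lemma 3.2.** *Let $f$ be $L$-Lipschitz and $\theta$-sectorial with $f(0)=0$, and let $\epsilon=\delta\tau$. Let $x:\mathbb R\to H$ satisfy $e^{\delta t}x\in L^2$. For all $n\in\mathbb Z$, define $X_n$, $\omega_n$, $G_n=f(\omega_n)$ and $d_n$ by* (3.3)–(3.5)*, and put*
$$\Pi(t)=d_n+c\,\big(x(t)-X_{n-1}\big),\qquad n\tau\le t<(n+1)\tau .$$
*Then $X,d\in\ell_\epsilon$, and*

$$\int_{\mathbb R}e^{2\delta t}\langle\Pi,x\rangle\,dt\ge-\nu\int_{\mathbb R}e^{2\delta t}\|x\|^2dt. \tag{3.11}$$

*Proof.* Let $w_0=\int_0^\tau e^{2\delta t}dt$. Jensen's inequality gives

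$$w_0\|X\|_\epsilon^2\le\int e^{2\delta t}\|x\|^2dt. \tag{3.12}$$

The filters in (3.4) and (3.5) are bounded on $\ell_\epsilon$, so $\omega,G,d\in\ell_\epsilon$. We claim that

$$\langle d,X\rangle_\epsilon\ge-\frac c2\|\Delta X\|_\epsilon^2. \tag{3.13}$$

*Rule A.* Since $U(1)=V(1)=1$, the definitions of $\alpha_j$ and $\beta_j$ give
$$d=VG,\qquad\omega_n=(U_0+U_1)X_{n-2}+\sum_{j\ge2}U_jX_{n-j}.$$
Hence $(UX-\omega)_n=U_0(\Delta X)_n+(U_0+U_1)(\Delta X)_{n-1}$, and so $\|UX-\omega\|_\epsilon\le\chi\|\Delta X\|_\epsilon$. By (3.1), Lemma 3.1, Lemma 2.1(ii) and the bound $|M|\le14D$,

$$\begin{aligned}\kappa\langle d,X\rangle_\epsilon&=\langle G,M\omega\rangle_\epsilon+\langle G,M(UX-\omega)\rangle_\epsilon\\&\ge\frac{\|\Delta G\|_\epsilon^2}{L\sec^2\theta}-14\chi\|\Delta G\|_\epsilon\|\Delta X\|_\epsilon\\&\ge-49L\sec^2\theta\;\chi^2\|\Delta X\|_\epsilon^2 .\end{aligned}$$

This is (3.13).

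*Rule B.* Here $G_n=f(X_{n-2})$. On the circle $|z|^2=r$ we have $\bar z=r/z$, and direct multiplication gives
$$1+\beta_0(1-z)=z^{-2}+|1-z|^2\Big(\beta_0+\frac1{rz}\Big).$$
The term $z^{-2}$ contributes $\sum_nr^n\langle f(X_n),X_n\rangle\ge0$ to $\langle d,X\rangle_\epsilon$. Moreover, $|\beta_0+1/(rz)|\le3$ and $\|\Delta G\|_\epsilon\le Lr\|\Delta X\|_\epsilon$. Thus $\langle d,X\rangle_\epsilon\ge-3Lr\|\Delta X\|^2_\epsilon$, which is again (3.13).

Finally, $2\langle\Delta X,X\rangle_\epsilon=\|\Delta X\|_\epsilon^2-(e^{2\epsilon}-1)\|X\|_\epsilon^2$. Together with (3.12) and (3.13), this gives
$$\int e^{2\delta t}\langle\Pi,x\rangle\,dt\ge w_0\big(\langle d,X\rangle_\epsilon+c\langle\Delta X,X\rangle_\epsilon\big)\ge-\nu w_0\|X\|_\epsilon^2 .$$
A second use of (3.12) proves (3.11). □

The exponent $p=2-2\theta/\pi$ enters through the size of $\nu$.

**Lemma 3.3.** *There is an absolute constant $C_0\ge1$ such that, with $K=C_0\Lambda$ and $\epsilon_i=\delta\tau_i$,*

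$$\nu_i\le KL_i\epsilon_i^{p_i}\quad\text{if }\epsilon_i\le1,\qquad\quad\nu_i\le KL_i\sinh^{p_i}(4\epsilon_i)\quad\text{for all }\epsilon_i>0 .$$

*Proof.* We omit the index $i$. Under Rule B, $\nu=3L(e^{4\epsilon}-e^{2\epsilon})\le6L\sinh(4\epsilon)$, and either $p=1$ or $\epsilon>1$. Both claims follow.

Consider Rule A, and let $C$ denote absolute constants. By Lemma 2.2, $\int_{-\pi}^\pi|\log M|\,d\xi\le C$, so $|\gamma_0|,|\gamma_1|\le C$. Since $U_0=M_+(q)$ and $U_1=-q\gamma_1U_0$, we have $\chi\le CM_+(q)$. Therefore

$$\nu\le CL\sec^2\theta\;\epsilon\,\frac{M_+(q)}{M_-(q)}. \tag{3.14}$$

We have $\arg S=\arg M=-\sum_{n\ge1}(\gamma_n-\gamma_{-n})\sin n\xi$. Hence

$$\log\frac{M_+(q)}{M_-(q)}=-\gamma_0-\frac2\pi\int_0^\pi Q(\xi)\arg S(\xi)\,d\xi, \tag{3.15}$$

where
$$Q(\xi)=\sum_{n\ge1}q^n\sin n\xi=\frac{\sin\xi}{2(\cosh\epsilon-\cos\xi)} .$$
On $[0,\pi]$, this kernel satisfies
$$0\le Q\le\frac{\pi^2}{4|h|},\qquad\int_0^\pi Q\,d\xi=\log\coth\frac\epsilon2\ge\log\frac1\epsilon .$$

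Put $\phi=\pi/2-\theta$ and $b=\arcsin(\epsilon/|h|)$. For $0\le\xi\le\pi$,
$$\sin(\arg h)=\sin\phi\cos b\ge\sin(\phi-b),$$
so $\arg h\ge\phi-2\epsilon/|h|$. Both $S$ and $h$ have positive real part, and $|S\bar h-1|\le3|h|$ by Lemma 2.2. Since $|\arg(1+\zeta)|\le\pi|\zeta|$, it follows that
$$\arg S\ge\phi-\frac{2\epsilon}{|h|}-3\pi|h| .$$
Also $\int_0^\pi\epsilon|h|^{-2}d\xi\le\pi/2$. The integral in (3.15) is therefore at least $\phi\log(1/\epsilon)-C$, and
$$\frac{M_+(q)}{M_-(q)}\le C\epsilon^{2\phi/\pi}=C\epsilon^{p-1}.$$
Now (3.14) gives the first claim, which implies the second for $\epsilon\le1$. □

**Theorem 3.1.** *Assume Conditions* (i)–(iii)*, and let $A$ be $\mu$-strongly monotone, so that $\Gamma=\{x^*\}$. Suppose that*

$$\sum_{i=1}^m\nu_i\le\frac\mu2. \tag{3.16}$$

*This holds in particular for $\delta=\delta_*/(8K)$, with $\delta_*$ from* (1.4)*. Put*
$$E=\|x_0-x^*\|^2+\frac1\mu\langle f(x_0)-f(x^*),x_0-x^*\rangle,\qquad\bar x(T)=\frac{\int_0^Te^{2\delta t}x(t)\,dt}{\int_0^Te^{2\delta t}\,dt}.$$
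*Then Algorithm 3.1 satisfies $\|x(t)-x^*\|=O(e^{-\delta t})$ and*

$$\|\bar x(T)-x^*\|^2\le\frac{2E}{e^{2\delta T}-1}\qquad(T>0). \tag{3.17}$$

*Moreover, $\sqrt E\le\|v\|/\mu$ for every $v\in(A+f)(x_0)$.*

*Proof.* For $\delta=\delta_*/(8K)$, convexity gives $\sinh(4\delta\tau_i)\le\sinh(\delta_*\tau_i)/(2K)$. Since $p_i\ge1$, Lemma 3.3 and (1.4) imply (3.16).

Define
$$\Pi_i(t)=d^i_{n_i}-f_i(x^*)+c_i\big(x(t)-X^i_{n_i-1}\big).$$
For $t<0$, this equals $f_i(x_0)-f_i(x^*)$. For $t\ge0$, (3.6) says that $-f(x^*)-\sum_i\Pi_i(t)\in A(x(t))$. Since $-f(x^*)\in A(x^*)$, we get

$$\sum_i\langle\Pi_i(t),x(t)-x^*\rangle\le-\mu\|x(t)-x^*\|^2\qquad(t\ge0). \tag{3.18}$$

Fix $T>0$. Apply Lemma 3.2 to the map $f_i(x^*+\cdot)-f_i(x^*)$ and to the path that equals $x(t)-x^*$ for $t<T$ and vanishes afterwards. The function $\Pi$ of that lemma depends only on the present and past of the path, so it equals $\Pi_i$ on $(-\infty,T)$.

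Write $I_T=\int_0^Te^{2\delta t}\|x(t)-x^*\|^2dt$. Summing (3.11) over $i$ and using (3.16) and (3.18), we obtain

$$-\frac\mu2\Big(I_T+\frac{\|x_0-x^*\|^2}{2\delta}\Big)\le\frac{\langle f(x_0)-f(x^*),x_0-x^*\rangle}{2\delta}-\mu I_T .$$

Hence $\delta I_T\le E$, and Jensen's inequality gives (3.17).

Letting $T\to\infty$ shows that Lemma 3.2 applies to the whole path $x-x^*$. Thus $X^i_n-x^*$ and $d^i_n-f_i(x^*)$ are $O(e^{-\delta\tau_in})$. Since $x^*=J_\lambda^A(x^*-\lambda f(x^*))$ and the resolvent is nonexpansive, (3.6) yields $\|x(t)-x^*\|=O(e^{-\delta t})$.

Finally, for $v\in(A+f)(x_0)$ we have $\mu E\le\langle v,x_0-x^*\rangle\le\|v\|\sqrt E$. □

### 3.3. The case without strong monotonicity

We use the following **parallel model**. An algorithm is given $A$, $x_0$ and the numbers $L_i,\theta_i,\tau_i$. A value of $f_i$ requested at time $t$ becomes available at time $t+\tau_i$. Resolvents and vector operations take no time. Only finitely many requests are made in a bounded time interval.

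Fix a horizon $T\ge34\max_i\tau_i$, and set

$$\delta_j=\frac{34\cdot4^j}{T},\qquad\mu_j=16^j\cdot2K\sum_{i=1}^mL_i(\delta_0\tau_i)^{p_i},\qquad\mathcal I_j=\{i:\delta_j\tau_i\le1\}.$$

The set $\mathcal I_0$ contains every index, and $\mathcal I_j$ is empty for large $j$. Since $p_i\le2$ and $K\ge1$,

$$K\sum_{i\in\mathcal I_j}L_i(\delta_j\tau_i)^{p_i}\le\frac{\mu_j}2,\qquad\sum_{i\notin\mathcal I_j}L_i\le\frac{\mu_j}2. \tag{3.19}$$

For $g,a\in H$, define
$$B_j^{g,a}(x)=A(x)+\sum_{i\in\mathcal I_j}f_i(x)+g+\mu_j(x-a).$$
Each level of the next algorithm increases the regularization and freezes the operators that have become too slow.

**Algorithm 3.2.** The procedure $\mathrm{Solve}_j(g,a)$ returns a pair in the graph of $B_j^{g,a}$. If $\mathcal I_j=\emptyset$, it returns $\big(J^A_{1/\mu_j}(a-g/\mu_j),\,0\big)$. Otherwise, let
$$F(x)=\sum_{i\in\mathcal I_j\setminus\mathcal I_{j+1}}f_i(x)+g+\mu_j(x-a).$$
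The *correction* of a point $y$ is the pair
$$\big(y',\;v'+F(y')-F(y)-\mu_{j+1}(y'-y)\big),\qquad\text{where }(y',v')=\mathrm{Solve}_{j+1}(F(y),y).$$

(S.1) Compute the correction $(a',v)$ of $a$.

(S.2) Run Algorithm 3.1 from $a'$ with rate $\delta_j$, applied to $A+g+\mu_j(\cdot-a)$ and the operators $f_i$, $i\in\mathcal I_j$. Stop at time $12/\delta_j$.

(S.3) Return the correction of $\bar x(12/\delta_j)$.

**Theorem 3.2.** *Assume Conditions* (i)–(iii)*. Let $T\ge34\max_i\tau_i$ and $R=\operatorname{dist}(x_0,\Gamma)$. Let $(x,v_0)=\mathrm{Solve}_0(0,x_0)$ and $v=v_0-\mu_0(x-x_0)$. Then $v\in A(x)+f(x)$, and*

$$\|v\|\le C_1\Lambda R\sum_{i=1}^mL_i\Big(\frac{\tau_i}{T}\Big)^{p_i} \tag{3.20}$$

*for an absolute constant $C_1$. The computation takes time at most $T$, and no two evaluations of the same operator overlap.*

*Proof.* We prove the following claim by downward induction on $j$. If $u$ is the zero of $B_j^{g,a}$, then $\mathrm{Solve}_j(g,a)$ takes time at most $34/\delta_j$, and the second component of its output has norm at most $\mu_j\|a-u\|$. The claim is clear when $\mathcal I_j=\emptyset$.

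Suppose that it holds for $j+1$. Consider the correction of a point $y$, and put $\rho=\|y-u\|$. By construction, the correction lies in the graph of $B_j^{g,a}$.

By (3.19), $F$ is $\mu_{j+1}$-Lipschitz. The set $B_{j+1}^{F(y),y}(u)$ contains $F(y)-F(u)+\mu_{j+1}(u-y)$, whose norm is at most $2\mu_{j+1}\rho$. By (2.1), the zero $u'$ of $B_{j+1}^{F(y),y}$ satisfies $\|u'-u\|\le2\rho$, and so $\|u'-y\|\le3\rho$.

The induction hypothesis gives $\|v'\|\le3\mu_{j+1}\rho$. Hence $\|y'-u'\|\le3\rho$ and $\|y'-y\|\le6\rho$. The second component of the correction therefore has norm at most

$$15\mu_{j+1}\rho=240\,\mu_j\|y-u\|. \tag{3.21}$$

By (3.19) and Lemma 3.3, condition (3.16) holds in step (S.2). Theorem 3.1 and two applications of (3.21) bound the returned second component by
$$240^2\sqrt{\frac2{e^{24}-1}}\;\mu_j\|a-u\|\le\mu_j\|a-u\| .$$

The procedure makes four evaluations of $F$ and one initial round of evaluations for Algorithm 3.1. Each takes time at most $1/\delta_j$. The run in (S.2) takes $12/\delta_j$, and the two recursive calls take at most $2\cdot34/(4\delta_j)$. The total is at most $34/\delta_j$. This proves the claim.

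For $j=0$, we have $34/\delta_0=T$ and $u=J^{A+f}_{1/\mu_0}(x_0)$, so $\|x_0-u\|\le R$. Thus $\|v_0\|\le\mu_0R$ and $\|x-u\|\le R$, and consequently $\|v\|\le3\mu_0R$. This gives (3.20) with $C_1=6\cdot34^2C_0$. □

**Corollary 3.1.** *Assume Conditions* (i)–(iii)*, and let $N_1,\dots,N_m\ge34$. With at most $N_i$ evaluations of $f_i$ and at most $2\sum_iN_i$ resolvents of $A$, and without knowing $R$, one can compute $x$ and $v\in A(x)+f(x)$ such that*

$$\|v\|\le C_1\Lambda R\sum_{i=1}^m\frac{L_i}{N_i^{p_i}}. \tag{3.22}$$

*Proof.* Apply Theorem 3.2 with $T=1$ and $\tau_i=1/N_i$. The evaluations of $f_i$ occupy disjoint intervals of length $1/N_i$, so there are at most $N_i$ of them.

Every resolvent in a run of Algorithm 3.1 is triggered by the completion of an evaluation, so these number at most $\sum_iN_i$. If $j^*$ is the first index with $\mathcal I_{j^*}=\emptyset$, the bottom level uses $2^{j^*}$ further resolvents. Since $34\cdot4^{j^*-1}\le\max_iN_i$, this is at most $\max_iN_i$. □

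### 3.4. Optimality

In the lower bounds, an algorithm may choose its queries adaptively and may run any finite number of evaluations at once, even of the same operator.

**Theorem 3.3.** *Let $\dim H=\infty$. Fix $L_i,\tau_i>0$, $\theta_i\in[0,\pi/2]$, $x_0\in H$ and $R,T>0$. Let $x_T$ be the output at time $T$ of a deterministic algorithm in the parallel model.*

(a) *For every $\mu>0$, there is a problem satisfying Conditions* (i)–(iii)*, with $A=\mu(\cdot-x_0)$ and $\|x_0-x^*\|=R$, for which*
$$\|x_T-x^*\|\ge e^{-4\delta_*T}R .$$

(b) *If $T\ge\max_i\tau_i$, there is a problem satisfying Conditions* (i)–(iii)*, with $A=0$ and $\operatorname{dist}(x_0,\Gamma)=R$, for which*
$$\|f(x_T)\|\ge\frac{R}{87}\sum_{i=1}^mL_i\Big(\frac{\tau_i}T\Big)^{p_i}.$$

*In both cases the $f_i$ are affine.*

*Proof.* We may take $x_0=0$.

*Step 1: a scalar symbol.* For $p=2-2\theta/\pi$ and $|w|\le1$, let
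$$\psi_p(w)=\frac{(1-w)^p}{(1-w)^p-(1+w)^p}.$$
The function $\psi_p$ has real Laurent coefficients and a simple pole at $0$. It is analytic elsewhere in the disc and continuous up to the circle. For $|w|=1$ with $w\neq1$, the number $1/\psi_p(w)-1$ is a nonnegative multiple of $e^{\pm\mathrm i\theta}$. On the circle, therefore,

$$|\psi_p|\le1,\qquad|\arg\psi_p|\le\theta. \tag{3.23}$$

For $s>0$, put $g_p(s)=-\psi_p(e^{-s})$. This function increases from $0$ to $\infty$. The inequality $(1+t)^{p/2}\le1+t^{p/2}$ gives

$$g_p(s)=\frac1{\coth^p(s/2)-1}\ge\sinh^p(s/2). \tag{3.24}$$

*Step 2: the operators.* Let $\tau=\min_i\tau_i$ and $k_i=\lfloor\tau_i/\tau\rfloor$, so that $\tau_i/2\le k_i\tau\le\tau_i$. Write
$$L_i\psi_{p_i}(w^{k_i})=\sum_{n\ge-k_i}a^i_nw^n,$$
and define $W_i$ on $\ell^2(\mathbb N_0)$ by $(W_iy)_l=\sum_{j\ge0}a^i_{j-l}y_j$, where $a_n^i=0$ for $n<-k_i$.

The operator $W_i$ is a compression of a convolution. By (3.23), it has norm at most $L_i$ and is $\theta_i$-sectorial. Let $H_j$ be the span of the coordinates $0,\dots,j-1$. Then $W_iH_j\subset H_{j+k_i}$.

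For $\sigma>0$, let $y^*$ be the positive multiple of $(e^{-\sigma\tau j})_{j\ge0}$ with norm $R$. Put
$$\eta_i=L_i\,g_{p_i}(\sigma k_i\tau),\qquad b_i=W_iy^*+\eta_iy^* .$$
For $l\ge k_i$ we have $(W_iy^*)_l=-\eta_iy^*_l$, so $b_i\in H_{k_i}$. By (3.24),

$$\eta_i\ge L_i\sinh^{p_i}(\sigma\tau_i/4). \tag{3.25}$$

Given an isometry $O:\ell^2(\mathbb N_0)\to H$ with columns $o_0,o_1,\dots$, set
$$f_i(x)=O(W_iO^*x-b_i),\qquad x^*=Oy^* .$$
These maps satisfy Conditions (ii) and (iii), and $f_i(x^*)=-\eta_ix^*$.

*Step 3: the resisting oracle.* Choose $o_l$ at time $(l+1)\tau$, orthogonal to the earlier columns and to all points submitted strictly before that time. The output counts as a point submitted at time $T$.

Suppose that $x$ is submitted at time $t$, and let $j=\lfloor t/\tau\rfloor$. Then $x\perp o_l$ for all $l\ge j$, so $O^*x\in H_j$. Hence $f_i(x)$ depends only on $o_0,\dots,o_{j+k_i-1}$. These columns are chosen by time $(j+k_i)\tau\le t+\tau_i$, so every answer is determined when it is due. For the output, we obtain

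$$\|x_T-x^*\|\ge\Big(\sum_{l\ge\lfloor T/\tau\rfloor}(y_l^*)^2\Big)^{1/2}\ge e^{-\sigma T}R. \tag{3.26}$$

*Step 4: conclusion.* For (a), choose $\sigma$ with $\sum_i\eta_i=\mu$. Then $x^*$ solves the problem with $A=\mu I$. By (3.25) and (1.4), $\sigma\le4\delta_*$, and (3.26) gives the claim.

For (b), take $\sigma=1/T$. Then $\eta_i\le L_ig_1(1)<L_i$, so the maps $\tilde f_i=(f_i+\eta_iI)/2$ satisfy Conditions (ii) and (iii). Step 3 applies to them unchanged. Their sum $\tilde f$ vanishes at $x^*$ and is $\frac12\sum_i\eta_i$-strongly monotone. By (2.1), (3.25) and (3.26),
$$\|\tilde f(x_T)\|\ge\frac R{2e}\sum_i\eta_i\ge\frac R{32e}\sum_iL_i\Big(\frac{\tau_i}T\Big)^{p_i}.$$
Since $32e<87$, the proof is complete. □

**Corollary 3.2.** *Let $\dim H=\infty$. Every deterministic algorithm that evaluates $f_i$ at most $N_i\ge1$ times has worst-case residual at least $\frac R{87}\max_iL_iN_i^{-p_i}$. Hence* (3.22) *is optimal up to the factor $87C_1\Lambda m$.*

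*Proof.* Fix $i$ and set the other operators equal to zero. Apply Theorem 3.3(b) to $f_i$ alone, with $T=1$ and $\tau_i=1/N_i$. □

**Remark 3.2.** By Theorems 3.1 and 3.3(a), the best exponential rate in the parallel model lies between $\delta_*/(8K)$ and $4\delta_*$. If all the $f_i$ are gradients, or all have angle $\pi/2$, then respectively
$$\delta_*\asymp\Big(\frac{\mu}{\sum_iL_i\tau_i^2}\Big)^{1/2}\qquad\text{or}\qquad\delta_*\asymp\frac{\mu}{\sum_iL_i\tau_i},$$
provided that the right side is at most $1/\max_i\tau_i$. For a method that waits for all operators in every round, each $\tau_i$ is replaced by $\max_l\tau_l$.

## 4. APPLICATIONS TO VARIATIONAL INEQUALITY PROBLEMS

Let $\mathcal C\subset H$ be nonempty, closed and convex, and let $A$ be its normal cone. Then $J_\lambda^A=P_{\mathcal C}$, and (1.1) asks for $x^*\in\mathcal C$ with

$$\langle f(x^*),y-x^*\rangle\ge0\qquad\text{for all }y\in\mathcal C. \tag{4.1}$$

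A map $F$ is *$n$-cyclically monotone* if $\sum_{k=1}^n\langle F(x_k),x_k-x_{k+1}\rangle\ge0$ whenever $x_{n+1}=x_1$. The case $n=2$ is monotonicity. The case $n=\infty$, meaning all $n$, describes convex gradients. On this classical scale, all our constants are absolute.

**Corollary 4.1.** *Suppose that* (4.1) *has a solution within distance $R$ of $x_0$. Let each $f_i$ be $L_i$-Lipschitz and $n_i$-cyclically monotone on $H$, where $2\le n_i\le\infty$, and let $N_i\ge34$. With at most $N_i$ evaluations of $f_i$ and $2\sum_iN_i$ projections, one can compute $x\in\mathcal C$ such that*
$$\langle f(x),y-x\rangle\ge-4C_1R\,\|y-x\|\sum_{i=1}^m\frac{L_i}{N_i^{\,2-2/n_i}}\qquad\text{for all }y\in\mathcal C .$$

*Proof.* We check that a Lipschitz, $n$-cyclically monotone map is $\pi/n$-sectorial; the linear case is due to Asplund [2]. For $n=2$ there is nothing to prove.

Let $3\le n<\infty$. The planar map $\varphi$ of Definition 2.1 is $n$-cyclically monotone, and so is its derivative wherever it exists. Testing the derivative on a regular $n$-gon, in both orientations, gives
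$$|\partial_1\varphi_2-\partial_2\varphi_1|\,\sin\frac{2\pi}n\le(\partial_1\varphi_1+\partial_2\varphi_2)\Big(1-\cos\frac{2\pi}n\Big).$$
This is (2.2) with $\theta=\pi/n$. The case $n=\infty$ follows by passing to the limit.

Thus $p_i=2-2/n_i$ and $\Lambda\le\sec^2(\pi/3)=4$. Corollary 3.1 now applies, and $v-f(x)$ lies in the normal cone of $\mathcal C$ at $x$. □

**Example 4.1.** Let $f_1$ be a convex gradient, let $f_2$ be $3$-cyclically monotone, and let $f_3$ be monotone. To reach residual $\eta$, it suffices to use
$$N_1=O\big(1+(L_1R/\eta)^{1/2}\big),\qquad N_2=O\big(1+(L_2R/\eta)^{3/4}\big),\qquad N_3=O\big(1+L_3R/\eta\big)$$
evaluations. No count involves the Lipschitz constants of the other two operators. By Corollary 3.2, none of the three exponents can be lowered for deterministic algorithms.

## 5. CONCLUSION

We have constructed multi-step inertial parameters, fixed in advance, that let each summand of a monotone inclusion be evaluated at its own pace. The resulting error is the sum of the individual optimal errors, up to a constant that depends only on the largest sector angle below $\pi/2$. In the deterministic parallel model, this law is optimal uniformly in the number of summands.

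The constants have not been optimized, and Rule A stores the whole history. It remains open whether the factor $\Lambda$ can be removed, and what the exact dependence on $m$ is for serial evaluation counts.

## REFERENCES

[1] Allen-Zhu, Z., *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, NeurIPS, 2018

[2] Asplund, E., *A monotone convergence theorem for sequences of nonlinear mappings*, Proc. Sympos. Pure Math., **18** (1970), Part 1, 1–9

[3] Azizian, W., Scieur, D., Mitliagkas, I., Lacoste-Julien, S. and Gidel, G., *Accelerating smooth games by manipulating spectral shapes*, AISTATS, 2020, arXiv:2001.00602

[4] Bauschke, H. H. and Combettes, P. L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Second Edition, Springer, 2017

[5] Beck, A. and Teboulle, M., *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., **2** (2009), 183–202

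[6] Caffarelli, L. and Silvestre, L., *An extension problem related to the fractional Laplacian*, Comm. Partial Differential Equations, **32** (2007), 1245–1260

[7] Combettes, P. L. and Eckstein, J., *Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions*, Math. Program., **168** (2018), 645–672

[8] Kovalev, D. and Borodich, E., *On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms*, arXiv:2411.14601, 2024

[9] Lan, G. and Ouyang, Y., *Accelerated gradient sliding for structured convex optimization*, Comput. Optim. Appl., **82** (2022), 361–394

[10] Lan, G. and Ouyang, Y., *Mirror-prox sliding methods for solving a class of monotone variational inequalities*, arXiv:2111.00996, 2021

[11] Lan, G., Ouyang, Y. and Zhang, Z., *Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization*, arXiv:2310.12139, 2023

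[12] Lee, J., Ryu, E. K. and Yun, C., *Nesterov acceleration with operator decomposition*, arXiv:2604.11105, 2026

[13] Lessard, L., Recht, B. and Packard, A., *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., **26** (2016), 57–95

[14] Liang, J., *Convergence Rates of First-Order Operator Splitting Methods*, PhD thesis, Normandie Université, 2016

[15] Malitsky, Y. and Tam, M. K., *A forward-backward splitting method for monotone inclusions without cocoercivity*, SIAM J. Optim., **30** (2020), 1451–1472

[16] Moudafi, A. and Oliny, M., *Convergence of a splitting inertial proximal method for monotone operators*, J. Comput. Appl. Math., **155** (2003), 447–454

[17] Nemirovsky, A. S., *Information-based complexity of linear operator equations*, J. Complexity, **8** (1992), 153–175

[18] Niethammer, W. and Varga, R. S., *The analysis of k-step iterative methods for linear systems from summability theory*, Numer. Math., **41** (1983), 177–206

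[19] Tyurin, A. and Richtárik, P., *Optimal time complexities of parallel stochastic optimization methods under a fixed computation model*, NeurIPS, 2023

[20] Woodworth, B., Wang, J., Smith, A., McMahan, B. and Srebro, N., *Graph oracle models, lower bounds, and gaps for parallel stochastic optimization*, NeurIPS, 2018

[21] Yoon, T. and Ryu, E. K., *Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm*, ICML, 2021

[22] Zames, G. and Falb, P. L., *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, **6** (1968), 89–108

[23] Zhang, C., Dong, Q.-L. and Chen, J., *Multi-step inertial proximal contraction algorithms for monotone variational inclusion problems*, Carpathian J. Math., **36** (2020), No. 1, 159–177
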